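# ENV-CI: Sharp Conditional Independence Testing for Causal Discovery under Arbitrary Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) tests for incomplete data owe their calibration to assumptions about why values are missing. We determine exactly what can be tested without such assumptions. Suppose that real-valued conditioning variables are missing in arbitrary patterns, by an arbitrary mechanism. We prove that the observed law is compatible with $Y\perp\!\!\!\perp Z\mid X$ if and only if it satisfies an explicit family of information inequalities, each bounding the log-loss advantage of $Y$ over a placebo. The proof shows that the search over imputations, which is nonconvex as posed, is equivalent to a convex problem. This yields *ENV-CI*, a test that under a smoothness condition is calibrated for every mechanism, and that is consistent whenever the observed law excludes the null. For Gaussian data we find, in closed form, the fraction of complete cases below which a partial correlation cannot be detected. With one conditioning variable, this fraction is positive exactly when the marginal and partial correlations have opposite signs. When their signs agree, any fraction $\gamma>0$ suffices, and we determine the exact exponent of the required sample size in $1/\gamma$.

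## 1 Introduction

A constraint-based discovery algorithm keeps an edge between $Y$ and $Z$ when no candidate set $X$ renders them independent. If $X$ is incomplete, a rejection has two possible explanations: the dependence is real, or the missing values would have removed it. Existing tests dismiss the second explanation by assumption.

Robinson and Lall (2026) separate the *scientific null* $Y\perp\!\!\!\perp Z\mid X$ from the *internal null* $Y\perp\!\!\!\perp Z\mid\hat X$, which concerns imputed data. Their PAIR-CI test compares how well $Y$ and a placebo predict $Z$, with the aim of cancelling imputation error. Their guarantee concerns the internal null. For data missing not at random (MNAR), they assess calibration for the scientific null by simulation. This leaves the underlying question open: *when can the scientific null be rejected if nothing is known about the mechanism?*

Rejection is justified only if the internal null fails under every imputation. That criterion looks unusable. Imputations form an infinite-dimensional set, and the CI laws are neither convex nor weakly closed. Our key observation is that it suffices to find a conditionally independent *measure*, of any total mass, lying above the complete cases and below some completed law. We call such a measure an *envelope*. The completed laws that admit an envelope form a closed convex set, so duality applies.

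The paper has three main results.

1. **The complete testable content of CI.** A family of placebo inequalities is necessary and sufficient for compatibility with the scientific null (Theorem 1). No regularity is assumed.
2. **A test that exhausts this content.** ENV-CI solves one convex program. Under smoothness it has finite-sample level for every mechanism, and it is consistent against every incompatible law (Theorem 3). It also finds exactly those adjacencies between fully observed variables that missingness cannot explain (Corollary 6).
3. **Sharp Gaussian limits.** We compute the critical fraction of complete cases (Theorem 4). In the regime where any fraction suffices, we prove matching upper and lower bounds on the sample-size exponent (Theorem 5).

## 2 Background and Related Work

**Incomplete data in causal discovery.** Multiple imputation is justified when data are missing at random (Witte et al., 2022). Missing-value PC excludes self-masking (Tu et al., 2019), and Qiao et al. (2024) admit it when the indicator has no other cause. Li et al. (2023) identify a self-censoring model under a completeness condition. Mohan and Pearl (2021) and Nabi and Bhattacharya (2023) derive testable implications of given missingness graphs. All of these restrict the mechanism.

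**Inference under arbitrary missingness.** Ranging over all completions is the method of partial identification (Horowitz and Manski, 2000). Ding and Geng (2014) and Peña (2024) bound causal effects with missing covariates, and Duarte et al. (2024) treat discrete problems by nonconvex polynomial programming. Zeng et al. (2024) construct worst-case two-sample tests. The closest duality results are those of Berrett and Samworth (2023), for compatibility with missingness completely at random (MCAR), and Ma et al. (2024), for compatibility with one given complete-data law. Both are linear problems. Ma et al. also show that Gaussian tails remain informative under MNAR. To our knowledge, no complete set of inequalities was known for the CI null.

**Conditional independence tests.** Even with complete data, uniform level precludes power (Shah and Peters, 2020), and pointwise level precludes consistency against all alternatives (Sutherland, 2026). Our test therefore uses a smoothness condition, as the binned tests of Kim et al. (2022) do.

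**Borrowed techniques.** Convexity in logarithmic coordinates comes from geometric programming (Duffin et al., 1967). The passage from a pointwise domination constraint to an entropy inequality over couplings parallels forward–reverse Brascamp–Lieb duality (Liu et al., 2018; Courtade and Liu, 2021). Encoding one variable inside a continuous conditioning variable is the device of Shah and Peters (2020).

## 3 Method

### 3.1 ENV-CI Testing Procedure

**Problem setting.** Let $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R$ have law $P$. A *mechanism* deletes entries with probabilities that may depend on the whole vector. We see $n$ independent records from the resulting observed law $\mathsf M$, and we test $H_0\colon Y\perp\!\!\!\perp Z\mid X$.

An *imputation* is a Markov kernel that fills in the missing entries of a record. The law of the filled record is a *completion*, and $\mathcal C$ is the set of completions. By disintegration, a law belongs to $\mathcal C$ exactly when some mechanism turns it into $\mathsf M$. We call $\mathsf M$ *compatible* if some completion satisfies $H_0$.

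The complete cases define a sub-probability measure
$$Q(A)=\Pr\{(X,Y,Z)\in A,\ \text{nothing is missing}\}.$$
We write $Q=Q_X(dx)\,Q_x(dy,dz)$, with each $Q_x$ a probability measure. Inequalities between measures are setwise, and a finite measure is *CI* if it is a multiple of a law satisfying $H_0$. In the *block design*, $Y$ and $Z$ are always observed, and $X$ is either wholly observed or wholly missing.

**Step 1: Rounding.** Rounding at level $l$ clips a number to $[-2^l,2^l]$ and rounds it down to a multiple of $2^{-l}$. Round $Y$ and $Z$ at level $l$, leaving $k=2\cdot4^l+1$ values for each, and round $X$ at level $m$. There are $N=(2\cdot4^m+2)^d(k+1)^2$ possible rounded records. Let $\hat{\mathsf M}$ be their empirical law. Below, $c$ indexes the bounded cells of $X$, and $i,j$ index the values of $Y,Z$.

**Step 2: Envelope fitting.** For a law $\mathsf M'$ of rounded records, let $Q'$ be its complete-case table and $\mathcal C'$ its polytope of completions on the grid. Define
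$$\Lambda(\mathsf M')=\inf\Big\{\sum_{c,i,j}(u_{ci}v_{cj}-G_{cij})_+\ :\ G\in\mathcal C',\ \ u,v\ge0,\ \ u_{ci}v_{cj}\ge Q'_{cij}\Big\}.\tag{1}$$
This is the mass that an envelope requires and the incomplete records cannot supply. Restricting to $u,v>0$ leaves the infimum unchanged. The problem is then convex in $\log u$, $\log v$ and the imputation kernel.

**Step 3: Decision.** Put $T=\sqrt{1+\Lambda}-1$. Given a level $\alpha$ and a smoothness tolerance $\delta$, reject when
$$T(\hat{\mathsf M})>k^2\sqrt\delta+(k+1)\sqrt{\epsilon_n},\qquad \epsilon_n=\frac12\sqrt{\frac Nn}+\sqrt{\frac{\log(1/\alpha)}{2n}}.\tag{2}$$
The *default tuning* is $l=\lfloor\log_4\log n\rfloor$, $m=\lfloor(\log_2n)/(4d+1)\rfloor$, $\delta=k^{-5}$ and $\alpha=n^{-2}$. For fixed $d$, the program then has size polynomial in $n$, and the threshold in (2) tends to zero.

### 3.2 Integration with Causal Discovery

Given variables $V_1,\dots,V_p$, report a pair $\{a,b\}$ when ENV-CI rejects $V_a\perp\!\!\!\perp V_b\mid V_{\mathbf S}$ for every set $\mathbf S$ of other variables. Each test uses only the columns it involves.

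## 4 Theoretical Foundations and Guarantees

The appendices contain all proofs.

**Assumptions.** We use two conditions.

- **(A1)** Every incomplete record lacks at least one coordinate of $X$.
- **(A2)** At least one of the maps $x\mapsto P_{Y\mid x}$, $x\mapsto P_{Z\mid x}$ and $x\mapsto Q_x$ is Hölder continuous in total variation.

Condition (A1) includes the setting of Robinson and Lall, where only $X$ is incomplete. The first two options in (A2) place no restriction on the mechanism.

Write $I(\pi)$ for the conditional mutual information of $Y$ and $Z$ given $X$ under a law $\pi$. Write $D(\pi\|Q)=\int\log(d\pi/dQ)\,d\pi$, with the value $\infty$ unless $\pi\ll Q$. Two laws $(\pi,\sigma)$ form a *placebo pair* if they have the same $(X,Y)$ marginal and the same $(X,Z)$ marginal. Thus $\sigma$ replaces $Y$ by a placebo with the same conditional law given $X$.

**Theorem 1 (Complete testable content).** *Under (A1), the following are equivalent.*

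1. *$\mathsf M$ is compatible.*
2. *There are a CI measure $F$ and a completion $G$ with $Q\le F\le G$.*
3. *Every placebo pair satisfies*
$$I(\pi)+\inf_{G\in\mathcal C}D(\sigma\|G)\ \le\ I(\sigma)+D(\pi\|Q).\tag{3}$$

*The completions $G$ that occur in statement 2 form a convex set. In the block design, the equivalence also holds with the infimum replaced by $D(\sigma_{YZ}\|P_{YZ})$.*

When its terms are finite, the block form reads
$$I(\pi)-I(\sigma)\ \le\ D(\pi\|Q)-D(\sigma_{YZ}\|P_{YZ}).\tag{4}$$
The left side is the population loss difference of PAIR-CI under logarithmic loss and optimal learners, evaluated on a reweighting $\pi$ of the complete cases. The right side bounds how much of that difference missingness can produce. Theorem 1 says that, over all reweightings and placebos, these comparisons exhaust the implications of $H_0$.

For example, let $Y$ and $Z$ be binary, and let $Q$ have density $q$. Take $Y$ to be a fair coin given $X$, with $Z=Y$ under $\pi$ and $Z\ne Y$ under $\sigma$. Optimizing (4) over the law of $X$ gives
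$$\int\sqrt{q(x,0,0)\,q(x,1,1)}\,dx\le\sqrt{P_{YZ}(0,1)\,P_{YZ}(1,0)}.$$

**Proof sketch.** The geometric mean of two envelopes is CI, lies above $Q$, and lies below their arithmetic mean. This gives convexity, and convexity in turn gives weak closedness. Records that an envelope does not use can be imputed so that $X$ determines $Y$. If no envelope exists, a separating hyperplane and the minimax theorem produce a pair that violates (3).

The imputation just described is singular. The next result shows that, given any slack, a regular null explains the same data.

**Proposition 2 (Regular explanations).** *In the block design, let $Y$ and $Z$ take finitely many values, and let $Q$ have a positive continuous density with $x\in[0,1]^d$. Suppose that some CI measure $F\ge Q$ has $F_{YZ}<P_{YZ}$ in every cell. Then $\mathsf M$ is generated by a null law with a positive $C^\infty$ density on the same support, and a continuous response probability bounded away from zero.*

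**Theorem 3 (Calibration and consistency).**

1. *Suppose that $H_0$ holds and that one of the three maps in (A2) varies by at most $\delta$ in total variation on each bounded cell. Then ENV-CI rejects with probability at most $\alpha$, for every $n$ and every mechanism.*
2. *Under $H_0$, (A2) and the default tuning, ENV-CI almost surely accepts for all large $n$.*
3. *Under (A1) and the default tuning, if $\mathsf M$ is incompatible, ENV-CI almost surely rejects for all large $n$.*

If $\mathsf M$ is compatible and $x\mapsto Q_x$ is Hölder, then $\mathsf M$ itself arises from a null satisfying (A2). So among observed laws satisfying (A1) with Hölder $Q_x$, ENV-CI is consistent wherever any test calibrated under (A2) has asymptotic power above its level.

**Gaussian data.** Let $P$ be a nondegenerate Gaussian law with nonzero partial correlation, and let $W=(Y,Z)$ be always observed. The analyst does not know that $P$ is Gaussian. Put
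$$\Sigma=\operatorname{Cov}(W),\qquad\Psi=\operatorname{Cov}(W\mid X),\qquad\Delta=\Psi^{-1}-\Sigma^{-1},\qquad\omega=(\Psi^{-1})_{12}.$$
Writing $\check w=(w_1,-w_2)$, define
$$s=\frac{\sqrt{\Delta_{11}\Delta_{22}}+\operatorname{sgn}(\omega)\Delta_{12}}2,\qquad \gamma_*=\Big(1-\frac{|\omega|}s\Big)_+^{1/2},\qquad\theta=\max_{w\ne0}\frac{\check w^\top\Sigma^{-1}\check w}{w^\top\Psi^{-1}w},$$
with $\gamma_*=0$ if $s=0$. Let $r(x,w)$ be the probability that a record is complete.

**Theorem 4 (Critical fraction of complete cases).**

1. *In the block design, if $\gamma_*>0$ and $r\le\gamma_*$ everywhere, then $\mathsf M$ is also generated by a Gaussian law satisfying $H_0$.*
2. *If $\inf r>\gamma_*$, then $\mathsf M$ is incompatible.*
3. *We have $\gamma_*>0$ if and only if $\theta<1$. For $d=1$, $\theta-1$ has the sign of $\Sigma_{12}\Psi_{12}$.*
4. *If $\theta>1$, then $\mathsf M$ is incompatible whenever $r$ depends only on $x$ and $Q\ne0$.*

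Parts 1 and 2 show that the threshold is the same whether the null ranges over Gaussian laws or over all laws.

The last theorem concerns sample size when complete cases are rare. Let $\mathcal N_L$ be the class of null laws for which
$$\sqrt{-\log P(Y\in A\mid x)}\le\sqrt{-\log P(Y\in A\mid x')}+L\tag{5}$$
for all Borel $A$ and all $x,x'$ in a set of full probability with $|x-x'|\le1$. For suitable $L$, this holds whenever $Y$ is a Lipschitz function of $X$ plus independent Gaussian noise (Appendix C). The *size over $\mathcal N_L$* is the supremum over these laws and over all mechanisms that delete entries of $X$.

**Theorem 5 (Exact sample-size exponent).** *Let $\theta>1$ and $\kappa_*=\theta/(\theta-1)$. Consider the Gaussian alternative $P$ in the block design, with $r\equiv\gamma$.*

1. *For each $\kappa>\kappa_*$, there are tests based on $\lceil\gamma^{-\kappa}\rceil$ records whose power tends to one as $\gamma\to0$, and whose size over each $\mathcal N_L$ tends to zero.*
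2. *There are $L_0$ and $c_0$, depending only on $P$, such that every test based on $n$ records with size at most $\alpha$ over $\mathcal N_{L_0}$ has power at most $\alpha+c_0n\gamma^{\kappa_*}$.*

An analyst who knows that the data are MCAR needs on the order of $1/\gamma$ records. Without that knowledge, the requirement is $\gamma^{-\kappa_*+o(1)}$.

**Corollary 6 (Certified adjacencies).** *Run the procedure of Section 3.2 with the default tuning. Almost surely, the following hold for all large $n$.*

1. *If the complete-data law is Markov to a DAG, and each nonadjacent pair has a separating set satisfying (A2), then every reported pair is adjacent in that DAG.*
2. *Suppose that $V_a$ and $V_b$ are fully observed, and that $x\mapsto Q_x$ is Hölder for each $\mathbf S$. Then $\{a,b\}$ is reported if and only if it is adjacent in every DAG to which some completion is Markov.*

**Scope.** Calibration and the necessity of (3) hold without (A1). Sufficiency uses (A1), together with the freedom of a missing entry to take any real value. If $X$ is known to have finitely many values, (3) remains necessary but need not be sufficient. That problem contains nonnegative matrix rank, as the case where $X$ is never observed, and is therefore NP-hard (Vavasis, 2009).

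## 5 Worked Example

Take the model in Robinson and Lall's worked example: $X\sim N(0,1)$, $Y=0.8X+\varepsilon_Y$ and $Z=0.8X+\varepsilon_Z$, with Gaussian errors of variance $0.36$. Give the errors correlation $\rho$, and delete $X$ completely at random. Theorems 4 and 5 give the following values.

| $\rho$ | $-0.5$ | $-0.2$ | $-0.1$ | $0.1$ | $0.2$ | $0.5$ |
|---|---|---|---|---|---|---|
| Critical fraction $\gamma_*$ | 0.489 | 0.769 | 0.879 | 0 | 0 | 0 |
| Exponent $\kappa_*$ | – | – | – | 5.5 | 3 | 1.5 |

A partial correlation of $0.2$ is detectable at every missingness rate below one. A partial correlation of $-0.2$ is undetectable at 30% missingness, whatever the sample size.

The competing explanation in the second case is simple. Let $X'$ be $X$ plus independent $N(0,9/71)$ noise, so that $Y\perp\!\!\!\perp Z\mid X'$. Record $X'$ with probability $0.910\exp(-0.204\,\xi^2)$, where $\xi=\{X'-0.510(Y+Z)\}/0.429$ and the constants are rounded. This mechanism tends to blank out values that look implausible given the rest of the record. It produces the same observed law as the MCAR alternative.

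Hence any test that is consistent against this alternative rejects a true linear Gaussian null with probability tending to one. Pairing cannot prevent this, and neither can a better imputer.

## 6 Discussion and Conclusion

Without assumptions on the mechanism, the scientific null retains testable content, and paired placebo comparisons capture all of it. The comparison must be made against the allowance in (3). Any power against compatible laws comes from further assumptions.

The critical value (2) is conservative, and we make no claim about its efficiency at moderate sample sizes. We also leave open a complete set of inequalities for data in which $Y$ or $Z$ can be missing while $X$ is complete. Such a result is needed to extend Corollary 6(2) to all pairs of variables.

# Appendices

## A Proofs of Theorem 1 and Proposition 2

### A.1 Notation and Setup

We work in the compact line $\bar{\mathbb R}=[-\infty,\infty]$, on which rounding converges uniformly to the identity. Measures are finite and nonnegative, and carry the weak topology. On a compact metric space they form a Polish space, in which closed sets of bounded mass are compact.

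The relation $\le$ between measures is closed. So is the set of product measures on $\bar{\mathbb R}^2$, because it is defined by $|F|\,F=F_Y\otimes F_Z$, where $|F|$ is the total mass.

Let $\bar{\mathcal C}\supseteq\mathcal C$ be the set of completions when infinite imputed values are allowed. It is convex and compact. Indeed, it is a projection of the set of joint laws of a record and a full vector that have first marginal $\mathsf M$ and are carried by the closed set where the two agree.

We use measurable selection in the following form. A Borel subset of a product of Polish spaces with nonempty sections has a universally measurable selection (Kechris, 1995, Theorem 18.1). Such a selection is Borel outside a null set of any given finite measure.

### A.2 Convexity and Closure

For a measure $q$ on $\bar{\mathbb R}^2$, let
$$\mathcal E(q)=\{G:\ q\le F\le G\text{ for some product measure }F\}.$$

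**Lemma 7.** *The set $\mathcal E(q)$ is closed and convex. It contains the mean of every $\mathcal E(q)$-valued random measure with finite expected mass.*

*Proof.* Suppose that $q\le F_n\le G_n$ and $G_n\to G$. The products $F_n$ have bounded mass, so a subsequence converges to a product between $q$ and $G$. This proves closedness.

Now let $q\le f_a\otimes g_a\le G_a$ for $a=0,1$. Write $\dot f_a$, $\dot g_a$ and $\dot q$ for densities with respect to $f_0+f_1$, $g_0+g_1$ and their product. For $0<t<1$, almost everywhere,
$$\dot q\le(\dot f_0^{1-t}\dot f_1^{\,t})(\dot g_0^{1-t}\dot g_1^{\,t})\le(1-t)\dot f_0\dot g_0+t\dot f_1\dot g_1 .$$
The middle term is the density of a product measure. Hence $(1-t)G_0+tG_1\in\mathcal E(q)$.

The last claim holds because a closed convex set is an intersection of closed half-spaces. ∎

Let $\mathcal E$ be the set of measures $G$ on $\bar{\mathbb R}^{d+2}$ such that $G\ge Q_X(dx)F_x$ for some measurable family of products $F_x\ge Q_x$. By measurable selection, it is equivalent to require $G\ge Q_X(dx)\bar F_x$ for a measurable family $\bar F_x\in\mathcal E(Q_x)$. Thus $\mathcal E$ is convex by Lemma 7. Moreover,
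$$G\in\mathcal E\iff Q\le F\le G\ \text{ for some CI measure }F.\tag{6}$$

The forward implication is immediate. For the converse, write $F=F_X(dx)K_x$ with $K_x$ a product law, and let $\varrho=dQ_X/dF_X$. Then $\varrho(x)Q_x\le K_x$ almost everywhere. The family $F_x=K_x/\varrho(x)$, defined $Q_X$-almost everywhere, satisfies $F_x\ge Q_x$ and $Q_X(dx)F_x\le F$.

**Lemma 8.** *Let $q_n(x)\le F_n(x)$ be measurable families of measures on $\bar{\mathbb R}^2$. Suppose that each $F_n(x)$ is a product, that $q_n(x)\to Q_x$ for $Q_X$-almost every $x$, and that*
$$\limsup_n\iint\varphi(x,w)\,F_n(x)(dw)\,Q_X(dx)\le\int\varphi\,dG\tag{7}$$
*for every continuous $\varphi\ge0$. Then $G\in\mathcal E$. In particular, $\mathcal E$ is closed.*

*Proof.* Let $\Xi_n$ be the image of $Q_X$ under $x\mapsto(x,q_n(x),F_n(x))$. Taking $\varphi=1$ in (7) and applying Markov's inequality shows that these measures are tight. Let $\Xi$ be a subsequential limit.

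The first two coordinates of $\Xi$ are distributed as $(x,Q_x)$. The conditions "$F$ is a product" and "$q\le F$" are closed. Therefore $F\in\mathcal E(Q_x)$ for $\Xi$-almost every $(x,q,F)$.

The map $(x,F)\mapsto\int\varphi(x,w)F(dw)$ is continuous and nonnegative. By the portmanteau theorem and (7), its $\Xi$-integral is at most $\int\varphi\,dG$. Let $\bar F_x$ be the conditional mean of $F$ given $x$ under $\Xi$. Then $Q_X(dx)\bar F_x\le G$, and $\bar F_x\in\mathcal E(Q_x)$ by Lemma 7. Hence $G\in\mathcal E$.

Closedness is the special case $q_n(x)=Q_x$. ∎

**Lemma 9.** *Under (A1), if $\bar{\mathcal C}\cap\mathcal E$ is nonempty, then $\mathsf M$ is compatible.*

*Proof.* Let $G\in\bar{\mathcal C}$ dominate $F=Q_X(dx)F_x$, with products $F_x\ge Q_x$. Restricting each $F_x$ to $\mathbb R^2$ preserves these properties, so we may assume that $F$ is carried by $\mathbb R^{d+2}$.

Apply an imputation that produces $G$. The incomplete records contribute the measure $G-Q$. Keep each imputed record with probability $d(F-Q)/d(G-Q)$, evaluated at its imputed value. The complete records and the kept records together contribute exactly $F$.

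We impute the remaining records afresh. Choose an uncountable Borel set $E\subset\mathbb R\setminus\{0\}$ that observed entries hit with probability zero, and a Borel bijection $\iota\colon\mathbb R\to E$. Set all missing entries to zero. Then overwrite the first missing coordinate of $X$, which exists by (A1), with $\iota(Y)$.

On these records, almost surely exactly one coordinate of $X$ lies in $E$, and that coordinate determines $Y$. Such values of $X$ are null for $F_X$, because $F_X\ll Q_X$. The completed law is thus a sum of two CI measures with mutually singular $X$-marginals, so it satisfies $H_0$. ∎

### A.3 Proof of Theorem 1

Every completion dominates $Q$, so statement 1 implies statement 2 with $F=G$. The converse follows from (6) and Lemma 9. The completions in statement 2 form the convex set $\mathcal C\cap\mathcal E$.

**Necessity of the inequalities.** Let $P^0$ be a CI completion. The chain rule gives, with all terms in $[0,\infty]$,
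$$D(\pi\|P^0)=I(\pi)+D(\pi_{XY}\|P^0_{XY})+\int D(\pi_{Z\mid x}\|P^0_{Z\mid x})\,\pi_X(dx).$$
The last two terms are the same for both members of a placebo pair. Since $P^0\ge Q$,
$$I(\pi)+D(\sigma\|P^0)=I(\sigma)+D(\pi\|P^0)\le I(\sigma)+D(\pi\|Q).$$
This proves (3). If $Y$ and $Z$ are always observed, then $D(\sigma\|P^0)\ge D(\sigma_{YZ}\|P_{YZ})$. So the block form is necessary in that case, whatever the patterns in $X$.

**Sufficiency.** Suppose that $\mathsf M$ is incompatible. For (3), put $\mathcal K=\bar{\mathcal C}$. For the block form, let $\mathcal K$ consist of all laws with $(Y,Z)$ marginal $P_{YZ}$, so that
$$\inf_{G\in\mathcal K}D(\sigma\|G)=D(\sigma_{YZ}\|P_{YZ}).$$
In the block design, any such law that dominates $Q$ lies in $\bar{\mathcal C}$. In both cases, therefore, Lemma 9 gives $\mathcal K\cap\mathcal E=\emptyset$.

*Step 1: Reduction to finitely many values of $Y$ and $Z$.* Let $Q^l$ and $\mathcal K^l$ be the images of $Q$ and $\mathcal K$ when $Y$ and $Z$ are rounded at level $l$ and $X$ is left unchanged. The set $\mathcal K^l$ is the analogue of $\mathcal K$ for rounded records, so it is convex and compact. Define $\mathcal E^l$ from $Q^l$ on the rounded space.

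Suppose that for every $l$, some $G_l\in\mathcal K$ has its rounded image in $\mathcal E^l$. Along a subsequence, $G_l$ and its image converge to the same $G\in\mathcal K$. Since $Q^l_x\to Q_x$, Lemma 8 gives $G\in\mathcal E$, a contradiction. We may therefore fix $l$ with $\mathcal K^l\cap\mathcal E^l=\emptyset$.

*Step 2: Separation.* The set $\mathcal E^l$ is closed and convex. It is nonempty, because the all-ones table is a product. The Hahn–Banach theorem gives a continuous $\varphi$ with
$$\sup_{G\in\mathcal K^l}\int\varphi\,dG<\inf_{G\in\mathcal E^l}\int\varphi\,dG.$$
The set $\mathcal E^l$ is stable under adding positive measures, which forces $\varphi\ge0$. After adding a small constant and rescaling, we may assume that $\varphi>0$ and that the supremum equals $1$. Put
$$\Phi(x)=\inf\Big\{\sum_{i,j}\varphi(x,i,j)\,u_iv_j:\ u,v>0,\ u_iv_j\ge Q^l_x(i,j)\Big\}.$$
This function lies between $\min\varphi$ and $k^2\max\varphi$. Rational $u,v$ suffice in the infimum, so $\Phi$ is measurable and has measurable near-minimizers. These define members of $\mathcal E^l$. Consequently
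$$\zeta:=\int\Phi\,dQ_X>1.$$

*Step 3: Duality at each $x$.* Write $q=Q^l_x$ and $\varphi_{ij}=\varphi(x,i,j)$, and let $H$ denote Shannon entropy. By homogeneity and the Gibbs variational formula,
$$\begin{aligned}\log\Phi(x)&=\inf_{a,b}\Big\{\log\sum_{i,j}\varphi_{ij}e^{a_i+b_j}+\max_{q_{ij}>0}(\log q_{ij}-a_i-b_j)\Big\}\\&=\inf_{a,b}\ \max_{\pi_x\ll q,\ \sigma_x}\Big\{\mathbb E_{\sigma_x}[\log\varphi+a+b]+H(\sigma_x)+\mathbb E_{\pi_x}[\log q-a-b]\Big\}.\end{aligned}$$

The objective is affine in $(a,b)$. It is continuous and concave in the probability tables $(\pi_x,\sigma_x)$, which range over a compact convex set. The minimax theorem (Sion, 1958) therefore lets us exchange the two operations. The infimum over $(a,b)$ is $-\infty$ unless the two tables have the same marginals, and then $H(\sigma_x)-H(\pi_x)=I(\pi_x)-I(\sigma_x)$. Hence some pair with equal marginals attains
$$\log\Phi(x)=I(\pi_x)-I(\sigma_x)-D(\pi_x\|Q_x^l)+\mathbb E_{\sigma_x}\log\varphi.\tag{8}$$

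Select such a pair measurably in $x$, and give both members the $X$-marginal $\Phi\,Q_X/\zeta$. This defines a placebo pair $(\pi,\sigma)$ on the rounded space. Integrating (8) gives, with all terms finite,
$$I(\pi)+\mathbb E_\sigma\log\varphi=I(\sigma)+D(\pi\|Q^l)+\log\zeta .$$
For $G\in\mathcal K^l$, the Donsker–Varadhan inequality gives
$$\mathbb E_\sigma\log\varphi\le D(\sigma\|G)+\log\int\varphi\,dG\le D(\sigma\|G).$$
Since $\log\zeta>0$, we conclude that
$$I(\pi)+\inf_{G\in\mathcal K^l}D(\sigma\|G)>I(\sigma)+D(\pi\|Q^l).\tag{9}$$

*Step 4: Undoing the rounding.* Let $\tilde\pi$ have $Q$-density $d\pi/dQ^l$, evaluated at the rounded point. To define $\tilde\sigma$, first draw $(x,i,j)$ from $\sigma$. Then draw $y$ from $\tilde\pi$ given $X=x$ and the rounded value $i$ of $Y$. Independently, draw $z$ from $\tilde\pi$ given $X=x$ and the rounded value $j$ of $Z$.

The result is a placebo pair with $D(\tilde\pi\|Q)=D(\pi\|Q^l)$. Data processing gives
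$$I(\tilde\pi)\ge I(\pi),\qquad I(\tilde\sigma)\le I(\sigma),\qquad\inf_{G\in\mathcal K}D(\tilde\sigma\|G)\ge\inf_{G\in\mathcal K^l}D(\sigma\|G).$$
Thus (9) persists for $(\tilde\pi,\tilde\sigma)$, and statement 3 fails. ∎

### A.4 Proof of Proposition 2

Let $q_{ij}(x)$ be the density of $Q$. By (6), we may take $F$ to have a density $u_i(x)v_j(x)\ge q_{ij}(x)$ on the cube. Normalize so that $\sum_iu_i=\sum_jv_j$. Then all factors are square integrable. Their logarithms are integrable, since $q$ is bounded away from zero.

Extend $\log u_i$, $\log v_j$ and $\log q_{ij}$ by reflection, and convolve them with a narrow smooth radial kernel. By Jensen's inequality, this does not increase $\int u_iv_j$. By uniform continuity of $\log q$, multiplying by a constant arbitrarily close to one restores domination of $q$. We may therefore assume that $u$ and $v$ are positive and smooth, and that
$$\rho_{ij}:=P_{YZ}(i,j)-\int u_iv_j>0.$$

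Choose smooth functions $h_{ij}\ge0$ with disjoint supports in the cube, with $\int h_{ij}^2=1$ and $\int h_{ij}\le\epsilon$. For a table $t$ with entries in $[0,1]$, set
$$u_i^t=u_i+\sum_jt_{ij}h_{ij},\qquad v_j^t=v_j+\sum_it_{ij}h_{ij}.$$
Then $\int u_i^tv_j^t=\int u_iv_j+t_{ij}^2+\beta_{ij}(t)$, where $\beta_{ij}$ is linear, nonnegative and uniformly $O(\epsilon)$.

For small $\epsilon$, Brouwer's theorem gives a fixed point of the map $t\mapsto(\{\rho_{ij}-\beta_{ij}(t)\}^{1/2})_{ij}$. At that point, $u_i^tv_j^t$ is a smooth positive CI density with marginal $P_{YZ}$. The response probability $q_{ij}/(u_i^tv_j^t)$ generates $\mathsf M$. ∎

## B Proofs of Theorem 3 and Corollary 6

Sums run over $(c,i,j)$, and $uv$ denotes the table $(u_{ci}v_{cj})$. Total variation is the supremum over events.

**Lemma 10.** *Let $G$ be a probability table, let $u,v\ge0$, and put $\lambda=\sum(uv-G)_+$. If $\sum(Q'-uv)_+\le\epsilon$, there are $u',v'\ge0$ with $u'v'\ge Q'$ and*
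$$1+\sum(u'v'-G)_+\le\big(\sqrt{1+\lambda}+k\sqrt\epsilon\big)^2.$$
*Consequently, $|T(\mathsf M')-T(\mathsf M'')|\le(k+1)\,\|\mathsf M'-\mathsf M''\|_{\rm TV}^{1/2}$.*

*Proof.* Let $s_c=\sum_{i,j}u_{ci}v_{cj}$ and $e_c=\sum_{i,j}(Q'_{cij}-u_{ci}v_{cj})_+$. Rescale the factors so that $\sum_iu_{ci}=\sum_jv_{cj}=\sqrt{s_c}$, setting both to zero if $s_c=0$. Add $\sqrt{e_c}$ to every $u_{ci}$ and every $v_{cj}$.

Each product grows by at least $e_c$, so the new table dominates $Q'$. Since $\sum_cs_c\le1+\lambda$, the total growth is
$$\sum_c\big(2k\sqrt{s_ce_c}+k^2e_c\big)\le2k\sqrt{(1+\lambda)\epsilon}+k^2\epsilon .$$
This proves the first claim.

For the second, let $\epsilon=\|\mathsf M'-\mathsf M''\|_{\rm TV}$, and let $(u,v,G)$ be feasible for $\mathsf M''$. Then $\sum(Q'-uv)_+\le\epsilon$. The imputation that produces $G$ from $\mathsf M''$ produces from $\mathsf M'$ a completion $G'$ with $\sum(G-G')_+\le\epsilon$. Hence
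$$1+\Lambda(\mathsf M')\le(\sqrt{1+\lambda}+k\sqrt\epsilon)^2+\epsilon\le\{\sqrt{1+\lambda}+(k+1)\sqrt\epsilon\}^2.$$
Take the infimum over $(u,v,G)$, and then exchange the two laws. ∎

### B.1 Proof of Theorem 3

Let $\mathsf M_n$ be the population law of the rounded records. We have $\mathbb E\|\hat{\mathsf M}-\mathsf M_n\|_{\rm TV}\le\frac12\sqrt{N/n}$, and changing one record changes this distance by at most $1/n$. McDiarmid's inequality and Lemma 10 give
$$\Pr\big\{|T(\hat{\mathsf M})-T(\mathsf M_n)|>(k+1)\sqrt{\epsilon_n}\big\}\le\alpha.\tag{10}$$

**Calibration.** Let $G$ be the rounded complete-data law, and $Q'$ the complete-case table of $\mathsf M_n$. We construct $u,v$ with $uv\le G$ and $\sum(Q'-uv)_+\le k^2\delta$. Lemma 10 then gives $T(\mathsf M_n)\le k^2\sqrt\delta$, and part 1 follows from (10).

Suppose first that $P_{Y\mid x}$ varies by at most $\delta$. Write $P(i\mid x)$ for the conditional law of the rounded $Y$. Take $u_{ci}=\inf_{x\in c}P(i\mid x)$ and $v_{cj}=\sum_iG_{cij}$. Under $H_0$,
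$$u_{ci}v_{cj}\le G_{cij}\le u_{ci}v_{cj}+\delta v_{cj}.$$
Since $Q'\le G$, this gives $\sum(Q'-uv)_+\le k\delta$. The case of $P_{Z\mid x}$ is symmetric.

Suppose instead that $Q_x$ varies by at most $\delta$. Put $\underline q_c(i,j)=\inf_{x\in c}Q^l_x(i,j)$. By (6), $P\ge Q_X(dx)F_x$ for some products $F_x\ge Q_x$. For $x\in c$, the rounded $F_x$ lies in $\mathcal E(\underline q_c)$. By Lemma 7, so does its $Q_X$-average over $c$. There is therefore a product with
$$Q_X(c)\,\underline q_c(i,j)\le u_{ci}v_{cj}\le G_{cij}.$$
The left side is at least $Q'_{cij}-\delta Q_X(c)$, which gives the required bound.

Under (A2) and the default tuning, the variation on a cell decays as a power of $n$, while $\delta\asymp(\log n)^{-5}$. Part 1 thus applies for all large $n$, and part 2 follows from the Borel–Cantelli lemma.

**Consistency.** The threshold in (2) tends to zero. By (10) and the Borel–Cantelli lemma, it suffices to show that $\liminf_n\Lambda(\mathsf M_n)>0$ when $\mathsf M$ is incompatible.

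Suppose otherwise. Along a subsequence there are feasible triples $(u^n,v^n,G_n)$ with $\sum(u^nv^n-G_n)_+\to0$. Each $G_n$ is the rounded image of a member of $\mathcal C$. Passing to a further subsequence, we may assume that $G_n\to G\in\bar{\mathcal C}$.

For $x$ in a bounded cell $c$ with $Q_X(c)>0$, define measures on the $(Y,Z)$ grid by
$$q_n(x)(i,j)=\frac{Q'_{cij}}{Q_X(c)},\qquad F_n(x)(i,j)=\frac{u^n_{ci}v^n_{cj}}{Q_X(c)}.$$
Set both to zero elsewhere.

The partitions of $X$ are nested and generate the Borel sets, and each $x\in\mathbb R^d$ eventually lies in a bounded cell. Martingale convergence, applied to a countable dense set of continuous functions of $(Y,Z)$, gives $q_n(x)\to Q_x$ almost everywhere.

For continuous $\varphi\ge0$, uniform continuity and the bound $\sum u^nv^n\le1+o(1)$ give
$$\iint\varphi\,dF_n(x)\,dQ_X=\sum\varphi(c,i,j)\,u^n_{ci}v^n_{cj}+o(1)\le\int\varphi\,dG_n+o(1).$$
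Here each cell is identified with its grid point. Lemma 8 yields $G\in\mathcal E$, and Lemma 9 then contradicts incompatibility. ∎

### B.2 Proof of Corollary 6

There are finitely many tests, so part 1 follows from Theorem 3(2).

In part 2, (A1) holds for every $\mathbf S$. By Theorem 3, each test eventually rejects exactly when the law of its columns is incompatible. It remains to show that some $\mathbf S$ is compatible if and only if some completion is Markov to a DAG without the edge $\{a,b\}$.

In such a DAG, some set $d$-separates $a$ and $b$, and that set is compatible. Conversely, given a compatible $\mathbf S$, complete its columns so that the CI relation holds, and complete the other columns arbitrarily. Order the variables as $\mathbf S$, $a$, $b$, and then the rest. The completion is Markov to the complete DAG in this order with the edge $a\to b$ removed. ∎

## C Proofs of Theorems 4 and 5

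### C.1 Notation and Setup

Center all variables, and change the sign of $Z$ if necessary so that $\omega>0$. Put $\omega_0=(\Sigma^{-1})_{12}$.

For Theorem 4, we may also transform $X$ linearly so that $X=BW+\xi$, where $\xi\sim N(0,\mathrm{Id})$ is independent of $W$ and $B$ has columns $b_1,b_2$. Then $\Delta=B^\top B$ and $\omega=\omega_0+b_1^\top b_2$.

Let $S=\frac12(b_1b_2^\top+b_2b_1^\top)$. Its nonzero eigenvalues are among $\frac12(\Delta_{12}\pm\sqrt{\Delta_{11}\Delta_{22}})$. Hence $S\preceq s\,ee^\top$ for some unit vector $e$, and $e^\top Se=s$ when $s>0$.

We write $p$ and $p_W$ for the densities of $P$ and of $W$.

### C.2 Proof of Theorem 4

**Part 1.** Here $s>\omega$. Let $K=\mathrm{Id}-(\omega/s)ee^\top$, so that $K\succ0$ and $\det K=\gamma_*^2$. Define $P^0$, with density $p^0$, by keeping the law of $W$ and drawing $\xi$ independently from $N(0,K^{-1})$. The $(Y,Z)$ entry of its precision matrix is
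$$\omega_0+b_1^\top Kb_2=\omega-(\omega/s)\,e^\top Se=0,$$
so $P^0$ satisfies $H_0$. Observe $X$ with probability
$$r\,\frac p{p^0}=\frac r{\gamma_*}\exp\Big\{-\frac{\omega}{2s}\big(e^\top(x-Bw)\big)^2\Big\}\le1.$$
This reproduces $Q$ and the law of $W$. In the block design, these determine $\mathsf M$.

**Part 2.** Suppose that $\mathsf M$ is compatible and that $r\ge\gamma>0$. We show that $\gamma\le\gamma_*$.

Let $h$ denote differential entropy. A nondegenerate Gaussian placebo pair satisfies $I(\pi)-I(\sigma)=h(\sigma)-h(\pi)$. Inequality (4), which is necessary because $W$ is always observed, therefore implies
$$\log\gamma+\mathbb E_\pi\log p+h_\sigma(X\mid W)\le\mathbb E_\sigma\log p_W.\tag{11}$$

Put $s'=\max(s,\omega)$. Fix $\lambda\ge1$ and $0\le t<\lambda/(2s')$, and let
$$\Gamma'=\mathrm{Id}+(\lambda-1)ee^\top,\qquad\Gamma=\Gamma'-2tS\succ0.$$
Under $\pi$, let $W\sim N(0,\tau\,\mathrm{Id})$ and $\xi=X-BW\sim N(0,\Gamma)$ be independent. Let $\sigma$ be centered Gaussian with the same covariance matrix of $(X,Y,Z)$, except that $\operatorname{Cov}(Y,Z)=t$.

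Under $\sigma$ we have $\operatorname{Cov}(\xi)=\Gamma'$ and $\operatorname{Cov}(\xi,W)=-t(b_2,b_1)$. Thus $\sigma$ is well defined and nondegenerate for large $\tau$, and $\operatorname{Cov}_\sigma(X\mid W)\to\Gamma'$ as $\tau\to\infty$. Also,
$$\mathbb E_\sigma\log p_W-\mathbb E_\pi\log p=-t\omega_0+\tfrac d2\log2\pi+\tfrac12\operatorname{tr}\Gamma .$$
Letting $\tau\to\infty$ in (11), and using $\operatorname{tr}S=\omega-\omega_0$, gives
$$2\log\gamma\le\operatorname{tr}\Gamma-d-\log\det\Gamma'-2t\omega_0=\lambda-1-\log\lambda-2t\omega.$$
Now let $t\uparrow\lambda/(2s')$ to obtain
$$2\log\gamma\le\lambda(1-\omega/s')-1-\log\lambda.$$
If $s>\omega$, the choice $\lambda=\gamma_*^{-2}$ gives $\gamma\le\gamma_*$. If $s\le\omega$, letting $\lambda\to\infty$ gives a contradiction.

**Part 3.** The quadratic form $w^\top\Psi^{-1}w-\check w^\top\Sigma^{-1}\check w$ has diagonal entries $\Delta_{11},\Delta_{22}\ge0$. Its off-diagonal entry is $2\omega-\Delta_{12}$, which exceeds $-\sqrt{\Delta_{11}\Delta_{22}}$. The form is therefore positive definite exactly when $\omega<s$, and positive semidefinite exactly when $\omega\le s$. Hence $\theta-1$ has the sign of $\omega-s$.

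For $d=1$ we have $s=(\omega-\omega_0)_+$, so $\omega-s=\min(\omega,\omega_0)$. This has the sign of $\omega\omega_0$, which is the sign of $\Sigma_{12}\Psi_{12}$.

**Part 4.** Choose $a\in\mathbb R^2$ with $a^\top\Psi^{-1}a=2$ and $\check a^\top\Sigma^{-1}\check a=2\theta$. Both of its coordinates are nonzero, since $\theta>1$ and $\Sigma^{-1}\preceq\Psi^{-1}$. For $t>0$, define
$$\mathcal I_\pm=\pm[ta_1,ta_1+1],\qquad\mathcal J_\pm=\pm[ta_2,ta_2+1].$$
Call $\mathcal I_+\times\mathcal J_+$ and $\mathcal I_-\times\mathcal J_-$ the *matched* squares, and the other two products the *crossed* squares. As $t\to\infty$, uniformly for bounded $x$,
$$p(x,w)=e^{-t^2+O(t)}\ \text{ on matched squares},\qquad p_W(w)=e^{-\theta t^2+O(t)}\ \text{ on crossed squares}.\tag{12}$$

Let $X$ be uniform on a bounded set of positive measure on which $r$ is bounded away from zero. Independently, let $W$ be uniform on the matched squares under $\pi$, and on the crossed squares under $\sigma$. For large $t$, this is a placebo pair with $I(\pi)=I(\sigma)=\log2$. By (12), the right side of (4) is $(1-\theta)t^2+O(t)$. It is negative for large $t$, so $\mathsf M$ is incompatible. ∎

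### C.3 Proof of Theorem 5

We return to the original coordinates of $X$, in which (12) still holds.

**Gaussian noise satisfies (5).** Consider two normal laws with equal variance and means at most $b$ standard deviations apart. Suppose that they give an event probabilities $e^{-u}$ and $e^{-u'}$. Hölder's inequality yields
$$u\ge(1-1/\nu)\,u'-(\nu-1)\,b^2/2\qquad\text{for all }\nu>1.$$
If $\sqrt{2u'}>b$, take $\nu=\sqrt{2u'}/b$ to obtain $\sqrt u\ge\sqrt{u'}-b/\sqrt2$. Otherwise this bound is trivial.

**Upper bound.** Put $\ell=\log(1/\gamma)$ and $n=\lceil\gamma^{-\kappa}\rceil$. Since $\kappa>\kappa_*$, we can choose $\beta$ with $\kappa/\theta<\beta<\kappa-1$. Let $\eta=(\kappa-1-\beta)/3$, and use the squares above with $t=\sqrt{\beta\ell}$. Fix a ball $\mathcal B\subset\mathbb R^d$ of diameter one.

Let $n_\pm$ count the complete cases in $\mathcal B\times\mathcal I_\pm\times\mathcal J_\pm$. Let $n_0$ count all records with $W$ in a crossed square. Reject when
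$$\min(n_+,n_-)\ge e^{2\eta\ell}\quad\text{and}\quad n_0=0.$$
Under the alternative, (12) gives $\mathbb En_\pm=e^{3\eta\ell+O(\sqrt\ell)}$ and $\mathbb En_0=e^{(\kappa-\theta\beta)\ell+O(\sqrt\ell)}\to0$. The counts are binomial, so the power tends to one.

Now take a null in $\mathcal N_L$, with any mechanism that deletes entries of $X$. For signs $i,j$, let $p_{ij}$ be the complete-data probability of $\mathcal B\times\mathcal I_i\times\mathcal J_j$. If $n\min(p_{++},p_{--})\le e^{\eta\ell}$, Markov's inequality bounds the rejection probability by $e^{-\eta\ell}$.

Otherwise, let $f_i$ be the essential supremum of $P(Y\in\mathcal I_i\mid x)$ over $x\in\mathcal B$. Then $f_i\ge p_{ii}\ge1/n$. By (5), $P(Y\in\mathcal I_i\mid x)\ge e^{-\chi}f_i$ almost everywhere on $\mathcal B$, where $\chi=2L\sqrt{\log n}+L^2$. With $g_j=P(X\in\mathcal B,\ Z\in\mathcal J_j)$, conditional independence gives
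$$e^{-\chi}f_ig_j\le p_{ij}\le f_ig_j.$$
It follows that $p_{+-}p_{-+}\ge e^{-2\chi}p_{++}p_{--}$, and hence $n\max(p_{+-},p_{-+})\ge e^{\eta\ell-\chi}$. Therefore
$$\Pr(n_0=0)\le\exp(-e^{\eta\ell-\chi}).$$
Since $\chi=O(\sqrt\ell)$, the rejection probability tends to zero in both cases, uniformly over $\mathcal N_L$ and over mechanisms.

**Lower bound.** We construct a null whose observed law is within $O(\gamma^{\kappa_*})$ of $\mathsf M$ in total variation. All constants depend only on $P$.

*Step 1: A diagonal matrix between two precision matrices.* Let $A=\Sigma^{-1}/\theta$. Then $A\prec\Psi^{-1}$, and $\check w^\top A\check w\le w^\top\Psi^{-1}w$ for all $w$. Put $g_i=(\Psi^{-1}-A)_{ii}>0$. The two determinant conditions are $(\omega\pm A_{12})^2\le g_1g_2$, so
$$\omega+|A_{12}|\le\sqrt{g_1g_2}.$$
Let $\lambda=|A_{12}|/\sqrt{g_1g_2}$, and let $K$ be diagonal with $K_{ii}=A_{ii}+\lambda g_i$. Both $K-A$ and $\Psi^{-1}-K$ have nonnegative diagonal entries and nonnegative determinant. Hence $A\preceq K\preceq\Psi^{-1}$.

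*Step 2: An approximate envelope.* Write
$$p(x,w)=p(0)\exp\{-\tfrac12E(x,w)-\tfrac12w^\top Aw\}.$$
The quadratic form $E$ is positive definite because $A\prec\Sigma^{-1}$. Its $w$-block is $\Psi^{-1}-A$. Completing the square gives
$$E(x,w)=(w+Hx)^\top(\Psi^{-1}-A)(w+Hx)+x^\top S_0x$$
for some matrices $H$ and $S_0\succ0$. Let $F$ be the measure whose density is obtained from $\gamma p$ by replacing $\Psi^{-1}-A$ with $K-A$ in this expression.

Then $F\ge\gamma P$, and $F$ is a multiple of a Gaussian law that does not depend on $\gamma$. The $w$-block of its precision matrix is the diagonal matrix $K$, so $F$ is CI.

Let $J(w)=\frac12w^\top\Sigma^{-1}w$. Since $K-A\succeq0$, the marginal densities satisfy
$$F_W\le c_1\gamma e^{-J/\theta},\qquad p_W=c_2e^{-J}.$$
Thus $F_W>p_W$ requires $J>\kappa_*\ell-c_3$. In the plane, the image of Lebesgue measure under $J$ is a multiple of Lebesgue measure on $[0,\infty)$. Consequently
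$$\int(F_W-p_W)_+\le c_4\,\gamma\,e^{-\kappa_*\ell/\theta}=c_4\gamma^{\kappa_*}.\tag{13}$$

*Step 3: A null in $\mathcal N_{L_0}$.* Form an unnormalized population with two parts. The first has measure $F$, and $X$ is observed with probability $d(\gamma P)/dF$. The second has $W$-density $(p_W-F_W)_+$, and $X$ is always missing.

The complete cases have measure $\gamma P$, and $W$ has total density $\max(F_W,p_W)$. By (13), the observed measure differs from $\mathsf M$ by mass at most $c_4\gamma^{\kappa_*}$.

Now restrict $F$ to a large ball in $x$. Replace $(p_W-F_W)_+$ by a finite nonnegative combination of uniform densities on rectangles. Each change can be made to cost at most $\gamma^{\kappa_*}$ in $L^1$. For each rectangle, draw $X$ independently of $W$ and uniformly on a ball of its own. Place all the balls, including the large one, at mutual distance greater than one. Finally, normalize.

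The resulting law satisfies $H_0$. Condition (5) compares only points within a single ball. On each small ball, the conditional law of $Y$ is constant. On the large ball, it is normal with a fixed variance and a fixed linear mean. The law therefore belongs to $\mathcal N_{L_0}$, for some $L_0$ that does not depend on $\gamma$.

Its observed law is within $c_0\gamma^{\kappa_*}$ of $\mathsf M$ in total variation. For $n$ records the distance is at most $c_0n\gamma^{\kappa_*}$, and this bounds the difference between power and size. ∎
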